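# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE DEFLATED CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the convergence theorem of Saad, Yeung, Erhel, and Guyomarc'h for the deflated conjugate gradient algorithm. The setting is theirs: a symmetric positive definite matrix, an initial residual orthogonal to the deflation vectors, and exact arithmetic. The rate and the constant are obtained without loss, and no polynomials are used. Both the one-step contraction and the error bound follow from the sign of a $2\times2$ determinant.

**Key words.** conjugate gradient, deflation, convergence rate, tridiagonal matrix, diagonal scaling

**AMS subject classifications.** 65F10, 15A45

## 1. Introduction.

Deflation was introduced into the conjugate gradient (CG) algorithm [12] by Nicolaides [17] and Dostál [8]. Saad, Yeung, Erhel, and Guyomarc'h [18] formulated a version, Deflated-CG, for a symmetric positive definite (SPD) system $Ax=b$ and a block $W$ of linearly independent vectors orthogonal to the initial residual. Their main result is stated in two parts [18, Theorems 4.2 and 4.3]. In exact arithmetic the algorithm never breaks down, minimizes the $A$-norm of the error over an augmented Krylov space, reduces this norm by a uniform factor at each step, and satisfies

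$$\|x_*-x_j\|_A\le 2q^j\|x_*-x_0\|_A,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.1}$$

Here $x_*=A^{-1}b$, and $\kappa$ is the ratio of the extreme nonzero eigenvalues of the deflated matrix.

The proofs in [18] rest on results of [9, 13] or, alternatively, on a reduction to CG for a singular system. Later accounts [11, 14] also use this reduction. The rate is then inherited from the classical analysis of CG by Chebyshev polynomials [5]. Analyses of CG without polynomials have been given by Karimi and Vavasis [15] and by Diakonikolas and Orecchia [7]; see also [3, Theorem 5.4]. The bounds in [15] and [7] on the *squared* error decrease by factors $(1+\kappa^{-1/2})^{-1}$ and $1-\kappa^{-1/2}$ per step. They do not give (1.1), for which the factor is $q^2=1-4\kappa^{-1/2}+O(\kappa^{-1})$.

This paper proves the full theorem by a different route. The errors, suitably normalized, have a Gram matrix whose inverse is tridiagonal. Conjugating the tridiagonal matrix by $\operatorname{diag}(q^i)$ leaves its symmetric part positive semidefinite, and this property survives inversion. One principal minor then gives (1.1). To our knowledge this derivation is new, although the inequality and the individual devices are not. No cited result is needed in the proof.

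## 2. The inverse of a tridiagonal matrix.

The following lemma contains the only estimate in the paper. Rows and columns are numbered from $0$, and $0^0=1$. We write $Y\succeq0$ when $Y$ is symmetric positive semidefinite.

**LEMMA 2.1.** *Let $T$ be an SPD tridiagonal matrix with $\lambda_{\max}(T)\le\kappa\lambda_{\min}(T)$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The entries $g_{ij}$ of $T^{-1}$ satisfy*

$$|g_{ij}|\le\frac{2q^{j-i}}{1+q^{2(j-i)}}\sqrt{g_{ii}g_{jj}},\qquad i<j. \tag{2.1}$$

*Proof.* If $\kappa=1$, then $T$ is a multiple of $I$ and (2.1) is trivial. Let $\kappa>1$, and split $T=D+N$ into its diagonal and off-diagonal parts. Conjugation by $\operatorname{diag}((-1)^i)$ turns $D+N$ into $D-N$. These matrices therefore have the same eigenvalues, and $\kappa(D+N)-(D-N)\succeq0$.

Put $X=ZTZ^{-1}$ with $Z=\operatorname{diag}(q^i)$. Since $q+q^{-1}=2(\kappa+1)/(\kappa-1)$,

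$$X+X^T=2D+(q+q^{-1})N=\frac{2}{\kappa-1}\bigl[\kappa(D+N)-(D-N)\bigr]\succeq0. \tag{2.2}$$

Hence $X^{-1}+X^{-T}=X^{-1}(X+X^T)X^{-T}\succeq0$. This matrix has entries $(q^{i-j}+q^{j-i})g_{ij}$, so its principal minor on the indices $i,j$ gives

$$4g_{ii}g_{jj}-(q^{i-j}+q^{j-i})^2g_{ij}^2\ge0 .$$

This is (2.1). ∎

Decay of the inverse at the rate $q$ was proved by Demko, Moss, and Smith [6] through polynomial approximation, and its agreement with the CG rate is well known; see, e.g., [1, section 3.1]. Conjugation by exponential weights is the device of Combes and Thomas [4]. Positivity of the symmetric part of a diagonally scaled matrix is also used in finite element analysis [2]. The alternating sign change is familiar from the theory of matrices with property A [10].

## 3. The Deflated-CG algorithm.

Let $A\in\mathbf R^{n\times n}$ be SPD, with norm $\|y\|_A=(y^TAy)^{1/2}$, and let $W\in\mathbf R^{n\times k}$ have linearly independent columns. We take $k<n$, since for $k=n$ a residual orthogonal to $W$ is already zero. Define

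$$H=I-W(W^TAW)^{-1}W^TA,\qquad B=H^TAH,$$

with $H=I$ if $k=0$. Direct multiplication gives

$$H^2=H,\qquad B=AH=BH,\qquad BW=0. \tag{3.1}$$

Also, $Hy-y\in\operatorname{span}\{W\}$ for every $y$. In this notation, Algorithm 3.5 of [18] reads as follows.

**ALGORITHM 3.1.** Deflated-CG.

1. *Take $x_0$ whose residual $r_0=b-Ax_0$ satisfies $W^Tr_0=0$. Put $p_0=Hr_0$.*
2. *For $j=0,1,\ldots$, while $r_j\neq0$, Do:*
3. &emsp; $\alpha_j=r_j^Tr_j/p_j^TAp_j$
4. &emsp; $x_{j+1}=x_j+\alpha_jp_j$
5. &emsp; $r_{j+1}=r_j-\alpha_jAp_j$
6. &emsp; $\beta_j=r_{j+1}^Tr_{j+1}/r_j^Tr_j$
7. &emsp; $p_{j+1}=Hr_{j+1}+\beta_jp_j$
8. *EndDo*

Lines 4 and 5 preserve $r_j=b-Ax_j$. Each $p_j$ lies in the range of $H$, so $Ap_j=Bp_j$. With $\beta_{-1}p_{-1}=0$, lines 5 and 7 therefore give

$$\alpha_jBp_j=r_j-r_{j+1},\qquad Bp_j=Br_j+\beta_{j-1}Bp_{j-1}. \tag{3.2}$$

Let $\mathcal K_0=\operatorname{span}\{W\}$ and

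$$\mathcal K_j=\operatorname{span}\{W,r_0,Br_0,\ldots,B^{j-1}r_0\}.$$

This is the space $\mathcal K_{k,j}(A,W,r_0)$ of [18], where it is described through the Lanczos vectors of $B$. Note that $B\mathcal K_j\subseteq\mathcal K_{j+1}$ and $\dim\mathcal K_{j+1}\le\dim\mathcal K_j+1$. The next proof is the usual induction for CG [12], with $W$ carried along.

**PROPOSITION 3.2.** *Algorithm 3.1 never divides by zero, and it stops with $r_m=0$ for some $m\le n-k$. For $0\le j\le m$,*

$$r_j\in\mathcal K_{j+1},\qquad p_j-r_j\in\mathcal K_j,\qquad r_j\perp\mathcal K_j,\qquad Bp_j\perp\mathcal K_j. \tag{3.3}$$

*Proof.* For $j=0$, use $p_0=Hr_0$, $W^Tr_0=0$, and $W^TB=0$. Suppose that (3.3) holds at $j$ and that $r_j\ne0$. Then $r_j$, and hence $p_j$, lies in $\mathcal K_{j+1}$ but not in $\mathcal K_j$. Thus $p_j\neq0$, the step is defined with $\alpha_j>0$, and

$$\mathcal K_{j+1}=\mathcal K_j\oplus\operatorname{span}\{p_j\}. \tag{3.4}$$

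The two inclusions at $j+1$ follow from $r_{j+1}=r_j-\alpha_jBp_j$ and from line 7.

The vector $r_{j+1}$ is orthogonal to $\mathcal K_j$ by hypothesis. It is orthogonal to $p_j$ because $p_j^Tr_j=r_j^Tr_j=\alpha_jp_j^TBp_j$. Hence $r_{j+1}\perp\mathcal K_{j+1}$.

Since $B$ is symmetric and $B\mathcal K_j\subseteq\mathcal K_{j+1}$, we get $Br_{j+1}\perp\mathcal K_j$. Therefore $Bp_{j+1}=Br_{j+1}+\beta_jBp_j$ is orthogonal to $\mathcal K_j$. It is orthogonal to $p_j$ because

$$\alpha_jp_j^TBp_{j+1}=(r_j-r_{j+1})^Tr_{j+1}+\beta_jr_j^Tr_j=0.$$

This completes the induction. By (3.4), at most $n-k$ steps can be taken. ∎

## 4. Theoretical considerations.

The matrix $B=H^TAH$ is positive semidefinite and nonzero. Its condition number $\kappa$ is the ratio of its largest eigenvalue to its smallest nonzero eigenvalue. As $B$ is singular for $k>0$, this is also the meaning of $\kappa$ in [18]; compare section 5 of that paper. Let $q$ be as in (1.1), and write $e_j=x_*-x_j$, so that $Ae_j=r_j$. The following statement contains Theorems 4.2 and 4.3 of [18].

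**THEOREM 4.1.** *Let $A$ be SPD, let $W$ have $k<n$ linearly independent columns, and let $W^Tr_0=0$. In exact arithmetic, Deflated-CG reaches $x_*$ in $m\le n-k$ steps without breakdown. Each iterate $x_j$ is the unique minimizer of $\|x_*-x\|_A$ over $x\in x_0+\mathcal K_j$, and*

$$\|e_j\|_A\le\frac{2q^{j-i}}{1+q^{2(j-i)}}\,\|e_i\|_A,\qquad 0\le i<j\le m. \tag{4.1}$$

*In particular, for $1\le j\le m$,*

$$\|e_j\|_A\le(1-\epsilon)\|e_{j-1}\|_A\qquad\text{and}\qquad\|e_j\|_A\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|e_0\|_A, \tag{4.2}$$

*where $\epsilon=2/(\kappa+1)$ does not depend on $x_0$.*

*Proof.* The first assertion is in Proposition 3.2. By (3.3), $x_j-x_i\in\mathcal K_j$ for $i\le j$, and $e_j$ is $A$-orthogonal to $\mathcal K_j$. Hence $\|e_j-y\|_A^2=\|e_j\|_A^2+\|y\|_A^2$ for all $y\in\mathcal K_j$, which proves that $x_j$ is the unique minimizer. The same orthogonality gives

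$$e_i^TAe_j=\|e_j\|_A^2,\qquad i\le j. \tag{4.3}$$

In (4.1) we may assume $j<m$, since $e_m=0$. Let $V$ have the columns $r_l/\|r_l\|_2$, $0\le l<m$. By (3.3), $V^TV=I$ and $V^TW=0$. By (3.2), $Br_l$ is a combination of $r_{l-1},r_l,r_{l+1}$, where $r_{-1}=r_m=0$. Thus

$$BV=VT,$$

where $T=V^TBV$ is symmetric and tridiagonal. Multiplying by $V^TA^{-1}$ and using $B=AH$, we find

$$(V^TA^{-1}V)\,T=V^THV=V^TV=I.$$

So $T$ is invertible, and its inverse has the entries

$$g_{ij}=\frac{e_i^TAe_j}{\|r_i\|_2\|r_j\|_2}. \tag{4.4}$$

Because $BV=VT$, the eigenvalues of $T$ are among the nonzero eigenvalues of $B$, and Lemma 2.1 applies. The residual norms cancel from (2.1), and (4.3) leaves

$$\|e_j\|_A^2\le\frac{2q^{j-i}}{1+q^{2(j-i)}}\,\|e_i\|_A\|e_j\|_A.$$

This proves (4.1). For (4.2), take $i=j-1$, noting that $2q/(1+q^2)=(\kappa-1)/(\kappa+1)$, and then take $i=0$. ∎

The matrix $T$ is the Lanczos matrix of $B$, up to signs. Relations between its inverse and the CG errors, such as (4.4), are standard in error estimation; see [16, 19].

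The bounds carry over to the preconditioned method [18, Algorithm 3.6] with an SPD preconditioner $M=LL^T$. That method is Algorithm 3.1 applied to $L^{-1}AL^{-T}$, $L^{-1}b$, and $L^TW$, in the variable $L^Tx$. This change of variable preserves the energy norm of the error and replaces $B$ by $L^{-1}BL^{-T}$. Hence (4.1) and (4.2) hold with $\kappa$ computed from the nonzero eigenvalues of $M^{-1}B$.

## 5. Comparison with earlier proofs.

The simplest earlier proof of the full theorem known to us is the reduction of [18, Theorem 4.6]; see also [11, section 4] and [14, section 2]. It is brief if the convergence theorem for CG is quoted, but that theorem is the case $k=0$ and contains the difficulty. Written out, the argument has the following steps.

1. Identify Deflated-CG with CG on a consistent singular system, restrict to the range of $B$, and transfer the error norm back.
2. Prove the orthogonality relations of CG.
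3. Express the errors through polynomials in $B$, and expand in eigenvectors to obtain a scalar approximation problem.
4. Construct the Chebyshev polynomials, bound them on $[-1,1]$, map the spectral interval there, and evaluate them outside it.

Step 2 is retained here as Proposition 3.2. Step 1 disappears, since the identity that computes $T^{-1}$ also excludes the zero eigenvalue. Steps 3 and 4 are replaced by (4.4) and Lemma 2.1. No comparison polynomial, comparison iteration, or potential function has to be found. The rate is the root $q<1$ of $q+q^{-1}=2(\kappa+1)/(\kappa-1)$, the equation that makes (2.2) hold.

Nothing is lost in the constant. For $\kappa>1$, the factor in (4.1) equals $1/C_{j-i}\bigl((\kappa+1)/(\kappa-1)\bigr)$, where $C_d$ is the Chebyshev polynomial of degree $d$. This is exactly the factor that the classical argument produces before it is weakened to $2q^{j-i}$.

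## 6. Conclusion.

In exact arithmetic, the convergence theorem for Deflated-CG on SPD systems follows from one orthogonality induction and one inequality for tridiagonal matrices. The inequality needs only two diagonal similarities and a $2\times2$ minor. Adjacent indices give the one-step contraction, and the indices $0$ and $j$ give the $\sqrt\kappa$ rate. With $W$ empty, the same argument proves the classical bound for CG without polynomials.
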